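# How Many Boosts Does It Take to Preserve Revenue in a Shrinking Market?

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller knows a population of bidders, but each bidder attends her combinatorial auction only with probability $p$. Balcan, Prasad, and Sandholm showed that a fraction of the population's welfare can still be collected as revenue. Their fraction can be superexponentially small in the number $k$ of winners, and their learning algorithm is exponential in the number $d$ of auction parameters. We determine the optimal guarantee for $\lambda$-auctions that boost at most $d$ allocations. For all $k$, $d$, and $p$ it is
$$\Theta\!\left(\frac{p}{1+\frac1d\ln\min\{k,1/p\}+\sqrt{p(1-p)k/\ln(d+1)}}\right).$$
The guarantee holds for arbitrary combinatorial valuations and is tight for additive ones. Given a winner-determination routine, an auction achieving it can be learned in polynomial time, whatever the value of $d$. We also prove tight bounds for affine maximizers, anonymous reserves, and correlated participation.

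## 1 Introduction

Sellers in declining industries often know their customers well, yet cannot tell which of them will return. They must commit to an auction before attendance is known. The auction should earn well on most submarkets, and it should have few enough parameters to be tuned and explained.

Balcan, Prasad, and Sandholm [3] formalized this problem. A known set $S$ of bidders has optimal welfare $W(S)$, and each bidder joins the submarket $S_0$ independently with probability $p$. Their main theorem assumes submodular welfare and a sufficiently rich auction class. It learns an auction whose expected revenue, up to an additive error, is
$$\Omega\!\left(\frac{p^2}{\kappa^{1+\log_{1/\gamma}(4/p)}}\right)W(S).$$
Here $\kappa$ is at least the number of winners, and $\gamma<1$ depends on the market. If each of $\kappa$ bidders has unit value for a different item, then $\gamma=1-1/\kappa$ and the fraction is at most $p^2(p/4)^{(\kappa-1)\ln\kappa}/\kappa$.

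Their leading example is the class of $\lambda$-auctions, which add boosts to chosen allocations before running VCG. With $d$ boosted allocations, their algorithm takes time exponential in $d$. We ask how much revenue $d$ boosts can preserve, and how quickly good boosts can be found.

### 1.1 Summary of contributions

Call a $\lambda$-auction *$d$-sparse* if it boosts at most $d$ allocations. Define
$$\Lambda(k,d,p)=1+\Lambda_1+\Lambda_2,\qquad \Lambda_1=\frac{\ln\min\{k,1/p\}}{d},\qquad \Lambda_2=\sqrt{\frac{p(1-p)k}{\ln(d+1)}}.$$

**Theorem 1.1.** *Let $k,d\ge1$ be integers, let $p\in(0,1)$, and write $\Lambda=\Lambda(k,d,p)$.*

*(a) If an efficient allocation for $S$ has at most $k$ winners, then for arbitrary combinatorial valuations*
$$\sup_{\lambda\ d\text{-sparse}}\mathbb E[\mathrm{Rev}_\lambda(S_0)]\ge\frac{p}{400\Lambda}\,W(S).$$

*(b) There is a market of at most $k$ additive bidders in which this supremum is at most $7pW(S)/\Lambda$.*

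*(c) Given a winner-determination oracle, a $d$-sparse $\lambda$-auction earning a quarter of the bound in (a) can be found, with probability at least $1-\delta$, in time polynomial in the numbers of bidders and items, $1/p$, and $\log(1/\delta)$.*

Since $\Lambda\le3\sqrt k$, one boost already earns $\Omega(p/\sqrt k)W(S)$. The fraction in [3] never exceeds $p^2/k$, even with unlimited boosts. Theorem 1.1 also removes both the submodularity assumption and the parameter $\gamma$.

Section 3 proves (b). It also shows that, for an abstract class known only to be rich, the optimal fraction is exactly $p^\kappa$. A polynomial guarantee must therefore use the structure of the class.

Section 4 proves (a). The main idea is that fluctuations generate revenue. If no boost on an allocation earns much, the gap between its welfare and the optimal welfare must be concentrated. Subtracting two such gaps leaves a sum of independent variables, which cannot be too concentrated. The same section gives three further tight results:

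- Bidder weights remove exactly the term $\Lambda_1$.
- Under submodular welfare, an anonymous reserve attains the one-boost rate.
- If participation is arbitrarily correlated, with $\mathbb E[W(S_0)]=\mu W(S)$ and at most $K$ winners in each submarket, the optimal fraction is $\Theta(\mu/(1+K\ln(1/\mu)))$.

Section 5 proves (c).

### 1.2 Related work

**Shrinking markets and simple auctions.** The closest work is [3], whose model and benchmark we use. The $\lambda$-auctions are due to Jehiel et al. [11], affine maximizers to Roberts [16], and auctions with few boosted allocations to Balcan, Sandholm, and Vitercik [4]. Hart and Nisan [10] study the analogous tradeoff between menu size and revenue for one buyer. Cai and Huang [5] use a reserve on total welfare. A dichotomy between high revenue and concentrated welfare appears, for additive buyers, in Babaioff et al. [2].

**Public projects.** An auction with two outcomes is a public project, where square-root laws are classical [1, 14]. Kleinberg and Yuan [13] prove a general one for Myerson's optimal mechanism [15]. In our setting, it yields a two-outcome mechanism with revenue $\Omega(p/\sqrt k)W(S)$, using Myerson's payments instead of those of a $\lambda$-auction. We borrow their device of bounding the $j$th largest value and summing over $j$. What we add is the tight joint dependence on $k$, $d$, and $p$ within the auction classes of [3]. Gopalan et al. [9] relate public-project revenue to Fourier coefficients of Boolean functions. Theorem 3.1 combines that viewpoint with an estimate of the kind used by Kane [12] for intersections of halfspaces. Geometric price levels, which we use twice, are a standard tool; see, for example, [8].

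## 2 Problem formulation

There are $m$ items and a set $S$ of $n$ bidders. Bidder $i$ has a nonnegative value for each bundle, and value zero for the empty bundle. We write $v_i(\beta)$ for her value for her own bundle in allocation $\beta$. We do not treat the valuations with externalities that [3] also considers.

The set of feasible allocations may be restricted, provided that cancelling a bidder's bundle preserves feasibility. We write $\beta|_T$ for $\beta$ with the bundles of bidders outside $T$ cancelled, and $\emptyset$ for the empty allocation. Let
$$W_T(\beta)=\sum_{i\in T}v_i(\beta),\qquad W(T)=\max_\beta W_T(\beta).$$
We assume $W(S)>0$, put $q=1-p$, and abbreviate $T\cup\{i\}$ and $T\setminus\{i\}$ to $T+i$ and $T-i$.

Fix an order on allocations. Let $\mathrm{win}(T)$ be the set of winners in the first efficient allocation for $T$ that serves only members of $T$. Let $\omega(T)=\mathrm{win}(T)\cup\bigcup_i\mathrm{win}(T-i)$. Then
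$$|\mathrm{win}(S)|\ \le\ K:=\max_T|\mathrm{win}(T)|\ \le\ \kappa:=\max_T|\omega(T)|.$$

**Auctions.** An affine maximizer has weights $w_i>0$ and boosts $\lambda(\beta)\ge0$. On a submarket $T$, it selects an allocation $\beta$ attaining
$$F(T)=\max_\beta\Big(\sum_{i\in T}w_iv_i(\beta)+\lambda(\beta)\Big)$$
and charges each $i\in T$
$$v_i(\beta)-\frac{F(T)-F(T-i)}{w_i}\ \in\ [0,v_i(\beta)].\tag{1}$$
These auctions are truthful. A $\lambda$-auction has all weights equal to $1$. An auction is $d$-sparse if at most $d$ of its boosts are nonzero, and the seller chooses which. As in [3], allocations refer to bidder identities, and items assigned to absent bidders go unsold. Our results hold for every tie-breaking rule.

We will specify some auctions by a *range* of at most $d$ allocations, each with a real *offset*. Adding a large common constant to the offsets turns them into boosts so large that no other allocation is selected on any submarket. The constant cancels in (1), so this describes a $d$-sparse auction.

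Without a limit on $d$, the problem has an elementary answer.

**Proposition 2.1.** *For every $\varepsilon\in(0,1)$, some $\lambda$-auction earns at least $(1-\varepsilon)W(T)$ on every $T\subseteq S$.*

*Proof.* Take $\lambda(\beta)=(1-\varepsilon)(W(S)-W_S(\beta))$. Up to a constant, the objective on $T$ is $\varepsilon W_T(\beta)-(1-\varepsilon)W_{S\setminus T}(\beta)$. Its maximum is $\varepsilon W(T)$, and every maximizer $\beta$ is efficient for $T$. Hence $F(T)-F(T-i)=\varepsilon(W(T)-W(T-i))\le\varepsilon v_i(\beta)$. Now apply (1). $\square$

We always have $\mathbb E[W(S_0)]\ge pW(S)$, with equality when bidders want disjoint items. So $p$ is the optimal fraction with unlimited boosts, and $\Lambda$ measures the cost of sparsity.

## 3 Unavoidable revenue loss

Our first example has $k$ additive bidders and $k$ items. Bidder $i$ has value $1$ for item $i$ and $0$ for the others, so $W(S)=k$.

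**Theorem 3.1.** *In this market, every $d$-sparse affine maximizer has expected revenue at most $p\min\{1,2/\Lambda_2\}\,W(S)$.*

*Proof.* Expected welfare is $pk$, so we may assume $\Lambda_2\ge1$. Let $\alpha$ give item $i$ to bidder $i$ for every $i$. Let $\beta_T$ be the allocation selected on $T$ if it is boosted, and $\alpha$ otherwise. In both cases $\beta_T$ attains $F(T)$ and has at least the welfare of the selected allocation. As $T$ varies, $\beta_T$ lies in a set $\Gamma$ of at most $d+1$ allocations.

Put $x_i(T)=v_i(\beta_T)$ for every $i\in S$. For $i\in T$ we have $F(T)\ge F(T-i)+w_ix_i(T-i)$. By (1),
$$\mathrm{Rev}(T)\le\sum_{i\in T}\big(x_i(T)-x_i(T-i)\big).$$
Let $\xi_i=1$ if $i\in S_0$, and $\xi_i=-p/q$ otherwise. Then
$$\mathbb E[\mathrm{Rev}(S_0)]\le p\sum_i\mathbb E[x_i(S_0+i)-x_i(S_0-i)]=\mathbb E\sum_i\xi_ix_i(S_0)\le\mathbb E\max_{\beta\in\Gamma}\sum_i\xi_iv_i(\beta).$$
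The $\xi_i$ are independent, with mean $0$ and variance $p/q$. Since $e^z\le1+z+z^2$ for $z\le1$, we have $\mathbb E e^{\theta\xi_i}\le e^{\theta^2p/q}$ for $0<\theta\le1$. By Jensen's inequality, the expected maximum is at most
$$\frac1\theta\ln\sum_{\beta\in\Gamma}\mathbb E\,e^{\theta\sum_i\xi_iv_i(\beta)}\le\frac{\ln(d+1)}\theta+\frac{\theta kp}q.$$
Taking $\theta=q/\Lambda_2$ gives $2pk/\Lambda_2$. $\square$

Our second example has $h=\min\{k,\lfloor1/p\rfloor\}$ additive bidders and $h$ items. Bidder $i$ has value $1/i$ for item $i$ and $0$ for the others. Thus $W(S)\ge\ln(h+1)\ge\ln\min\{k,1/p\}$.

**Theorem 3.2.** *In this market, every $d$-sparse $\lambda$-auction has expected revenue at most $4pd$.*

*Proof.* Let $\lambda^*$ be the largest boost. Let $\lambda_i$ be the largest boost of an allocation giving item $i$ to bidder $i$, and put $\theta_i=\lambda^*-\lambda_i$. The $\theta_i$ take at most $d$ distinct positive values. A value $\theta>0$ satisfies $\theta\le2/i$ for at most $2/\theta$ indices $i$. Therefore
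$$\sum_i\theta_i\mathbf 1[\theta_i\le2/i]\le2d.$$

For nonempty $T$, let $i=\min T$ and $y=\sum_{j\in T-i}1/j$. The bidders other than $i$ pay at most $y$ in total. Bidder $i$ pays nothing unless she receives item $i$, so suppose she does.

Since $F(T)\ge1/i+\lambda_i$ and $F(T-i)\le\lambda^*+y$, she pays at most $\theta_i+y$. Also $\lambda^*\le F(T)\le1/i+y+\lambda_i$. So if $\theta_i>2/i$, then $y>1/i$, and she pays at most $y$. In every case,
$$\mathrm{Rev}(T)\le2y+\theta_i\mathbf 1[\theta_i\le2/i].$$

Bidder $j$ contributes to $y$ only if she and an earlier bidder both attend. Hence $\mathbb E[y]\le\sum_j p^2(j-1)/j\le p^2h\le p$. Each $i$ equals $\min S_0$ with probability at most $p$. Expected revenue is thus at most $2p+2pd\le4pd$. $\square$

*Proof of Theorem 1.1(b).* Let $tp$ be the best fraction attainable in the worse of the two markets. Then $t\le1$, $t\Lambda_1\le4$, and $t\Lambda_2\le2$. Adding these gives $t\Lambda\le7$. $\square$

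We turn to abstract classes. The assumptions in [3] provide one surplus-extracting mechanism for each family of equivalent submarkets. Accordingly, call a class *rich* if, for each $T$, it contains a mechanism earning $W(T')$ on every $T'$ with $\omega(T')=\omega(T)$.

**Proposition 3.3.** *Every rich class contains a mechanism with expected revenue at least $p^\kappa W(S)$. For every $\kappa\ge2$ and every $p$, there are a unit-demand market and a rich class of truthful mechanisms for which this is best possible.*

*Proof.* If $\mathrm{win}(T)\subseteq T'\subseteq T$, then $T$ and $T'$ have the same first efficient allocation. So $\omega(S)\subseteq S_0$ implies $\omega(S_0)=\omega(S)$ and $W(S_0)=W(S)$. This event has probability at least $p^\kappa$.

For tightness, take $\kappa-1$ identical items and $n$ unit-demand bidders with distinct positive values. Then $\omega(T)$ consists of the $\min\{\kappa,|T|\}$ highest bidders in $T$. Let $M_T$ check, from identities alone, whether $\omega(S_0)=\omega(T)$. If so, it offers each member of $\mathrm{win}(T)$ an item at her known value. Otherwise it sells nothing. These mechanisms are truthful and form a rich class. Each sells with probability at most $\max\{p^\kappa,\Pr(|S_0|<\kappa)\}$, which equals $p^\kappa$ for large $n$. $\square$

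## 4 Main revenue guarantee

The following statement contains Theorem 1.1(a).

**Theorem 4.1.** *Let $\alpha$ be any feasible allocation with at most $k$ winners. Then*
$$\sup_\lambda\mathbb E[\mathrm{Rev}_\lambda(S_0)]\ge\frac{p}{400\,\Lambda(k,d,p)}\,W_S(\alpha),$$
*where $\lambda$ ranges over $d$-sparse $\lambda$-auctions that boost only allocations of the form $\alpha|_T$. For $d=1$, it suffices to boost $\emptyset$ or $\alpha$.*

### 4.1 Fluctuations generate revenue

Let $\chi(x,y;t)=|t-x|$ if $t$ lies strictly between $x$ and $y$, and $0$ otherwise. The *crossing revenue* of $f:2^S\to\mathbb R$ at level $t$ is
$$C_f(t)=\mathbb E\sum_{i\in S_0}\chi\big(f(S_0-i),f(S_0);t\big)=p\sum_{i\in S}\mathbb E\,\chi\big(f(S_0-i),f(S_0+i);t\big).\tag{2}$$
For an allocation $\beta$, define its *gap* $g_\beta(T)=W(T)-W_T(\beta)$. The gap is nonnegative, so $C_{g_\beta}(t)=0$ for $t\le0$.

**Lemma 4.2.** *The $\lambda$-auction whose only boost is $\lambda(\beta)=t\ge0$ has expected revenue at least $C_{g_\beta}(t)$.*

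*Proof.* Write $g=g_\beta$, so that $F(T)=W_T(\beta)+\max\{g(T),t\}$. Fix $i\in T$.

If $g(T)<t<g(T-i)$, the auction selects $\beta$. Bidder $i$ pays $F(T-i)-W_{T-i}(\beta)-t=g(T-i)-t$.

If $g(T-i)<t<g(T)$, it selects an unboosted allocation $\beta'$. Bidder $i$ pays
$$F(T-i)-W_{T-i}(\beta')\ge W_{T-i}(\beta)+t-W(T-i)=t-g(T-i).$$
In all other cases $\chi=0$ and her payment is nonnegative. $\square$

We use the Efron–Stein inequality [6, 7] in the following form. For every $Z:2^S\to\mathbb R$,
$$\operatorname{Var}Z(S_0)\le pq\sum_{i\in S}\mathbb E\big(Z(S_0+i)-Z(S_0-i)\big)^2=q\,\mathbb E\sum_{i\in S_0}\big(Z(S_0)-Z(S_0-i)\big)^2.$$

**Lemma 4.3.** *Suppose $C_f(t)\le r$ for all $t$. Then $f$ has values $A\le B$ with*
$$B-A\le64qr,\qquad\Pr(f(S_0)<A)\le\tfrac1{16},\qquad\Pr(f(S_0)>B)\le\tfrac1{16}.$$

We call $[A,B]$ the *window* of $f$.

*Proof.* Let $A$ be least with $\Pr(f\le A)\ge1/16$, and let $B$ be greatest with $\Pr(f\ge B)\ge1/16$. The two tail bounds follow, and they force $A\le B$.

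Let $\bar x$ denote the point of $[A,B]$ nearest to $x$, and let $Z=\bar f$. Any $t$ strictly between $\bar x$ and $\bar y$ is strictly between $x$ and $y$, and satisfies $|t-x|\ge|t-\bar x|$. Thus $\int_A^B\chi(x,y;t)\,dt\ge(\bar x-\bar y)^2/2$. Efron–Stein now gives
$$\operatorname{Var}Z\le2q\int_A^BC_f(t)\,dt\le2qr(B-A).$$
Since $Z$ equals each of $A$ and $B$ with probability at least $1/16$, we also have $\operatorname{Var}Z\ge(B-A)^2/32$. $\square$

**Lemma 4.4.** *Let $a_1\ge\dots\ge a_k>0$, and suppose $f(T)-g(T)=\sum_{i\in T,\,i\le k}a_i$ for all $T$. Suppose $C_f\le r$ and $C_g\le r$ everywhere. If $p\le1/2$, then*
$$pa_j\le46r\big(1/j+\sqrt{pq/j}\big)\quad\text{for every }j\le k.\tag{3}$$
*If $p\ge1/2$, then*
$$p\sum_ja_j\le91r\big(1+\sqrt{pqk}\big).\tag{4}$$

*Proof.* Call $T$ *good* if both $f(T)$ and $g(T)$ lie in their windows. Then $S_0$ is good with probability at least $3/4$. Fix $\tau>0$, and extend each window by $\tau/2$ on both sides to obtain intervals $J_f$ and $J_g$. We have
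$$I:=\int_{J_f}C_f+\int_{J_g}C_g\le2r(64qr+\tau).$$
For each $i\le k$ and each $S_0$, one of $f$ and $g$ changes by at least $a_i/2$ between $S_0-i$ and $S_0+i$. Let $x$ and $y$ be its respective values on these two sets. Put $\eta=\min\{a_i,\tau\}/2$, so that $\eta\le|x-y|$.

*Case $p\le1/2$.* The set $S_0-i$ is distributed as $S_0$ conditioned on an event of probability $q\ge1/2$. It is therefore good with probability at least $1/2$. When it is good, the segment of length $\eta$ from $x$ toward $y$ lies in the extended window. The integral of $\chi(x,y;\cdot)$ over this segment is $\eta^2/2$. By (2),
$$I\ge\frac p{16}\sum_i\min\{a_i,\tau\}^2.$$
Taking $\tau=a_j$ gives $j(pa_j)^2\le32r(pa_j)+2048pqr^2$. For $b,c\ge0$, the inequality $z^2\le bz+c$ implies $z\le b+\sqrt c$. This proves (3).

*Case $p\ge1/2$.* Now $S_0+i$ is good with probability at least $1/2$. When it is, use the segment of length $\eta$ from $y$ toward $x$. The integral over it is $\int_0^\eta(|x-y|-u)\,du\ge|x-y|\eta/2$. Hence
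$$I\ge\frac p{16}\sum_ia_i\min\{a_i,\tau\}.$$
Let $V=\sum_ia_i$ and $\tau=V/(2k)$. The values below $\tau$ total at most $V/2$, so the last sum is at least $V^2/(4k)$. Therefore $(pV)^2\le64r(pV)+8192pqkr^2$, which proves (4). $\square$

### 4.2 Blocks and tiers

Cancel the bundles in $\alpha$ that have value zero. Since $\Lambda$ is nondecreasing in $k$, we may assume that the winners are $1,\dots,k$, with values $a_i=v_i(\alpha)$ satisfying $a_1\ge\dots\ge a_k>0$. Write $a(T)=W_T(\alpha)$, and set
$$b=\max\{1,\lfloor\log_2d\rfloor\},\qquad s=\lceil k/b\rceil,\qquad h=\min\{k,\lfloor1/p\rfloor\}.$$
Split the winners into at most $b$ consecutive blocks $G_1,G_2,\dots$, all of size $s$ except possibly the last.

**The block auction ($d\ge2$).** Give block $\ell$ a threshold $t_\ell$. The range consists of the allocations $\alpha|_U$ in which $U$ is a union of blocks. The offset of $\alpha|_U$ is minus the sum of the thresholds of those blocks. The range has size at most $2^b\le d$.

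With $f_\ell(T)=a(T\cap G_\ell)$, we have $F(T)=\sum_\ell\max\{f_\ell(T)-t_\ell,0\}$. By (1), bidder $i\in T\cap G_\ell$ pays $t_\ell-f_\ell(T-i)$ whenever $f_\ell(T-i)<t_\ell<f_\ell(T)$. Expected revenue is thus at least $\sum_\ell C_{f_\ell}(t_\ell)$.

**The tier auction ($d\ge2$).** Let $L=\lceil\log_2(2h)\rceil$. For $1\le z\le L$, tier $z$ consists of the bidders $j\le h$ with $a_12^{-z}<a_j\le a_12^{1-z}$. Its *price* is $a_12^{-z}$. Keep the $d-1$ nonempty tiers of largest total value, or all of them if there are fewer.

The range consists of $\emptyset$, with offset $0$, and the restriction of $\alpha$ to each kept tier, with offset minus that tier's price. Let $Q$ be $pq^{h-1}$ times the sum, over all bidders in kept tiers, of their tier's price.

**Lemma 4.5.** *The tier auction has expected revenue at least $Q$, and*
$$p\sum_{j\le h}a_j\le33\,Q\,\Big(1+\frac{\ln h}{d}\Big).$$

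*Proof.* Suppose a bidder in a kept tier is the only one of $1,\dots,h$ who attends. Then her tier is the unique maximizer, and she pays its price. This event has probability $pq^{h-1}$, which proves the first claim.

The bidders $j\le h$ who belong to no tier have total value at most $a_1/2$. Each price is at least half the value of every bidder in its tier. Also $q^{h-1}\ge(1-p)^{1/p-1}\ge1/e$. Consequently,
$$Q\ge\frac p{4e}\min\Big\{1,\frac{d-1}L\Big\}\sum_{j\le h}a_j.$$
Finally, $L/(d-1)\le2+2(\log_2h)/d\le3(1+(\ln h)/d)$, and $12e<33$. $\square$

### 4.3 Proof of Theorem 4.1

We first define a quantity $R$.

- For $d\ge2$, let $r_\ell=\sup_tC_{f_\ell}(t)$ and $R=\max\{Q,\sum_\ell r_\ell\}$.
- For $d=1$, there is one block. Let $R=r_1=\max\{\sup_tC_{g_\emptyset}(t),\sup_tC_{g_\alpha}(t)\}$.

By Lemma 4.2 and Section 4.2, the supremum in the theorem is at least $R$. We prove that
$$p\,a(S)\le400\Lambda R.\tag{5}$$

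Lemma 4.4 applies to each block $G_\ell$ with $r=r_\ell$, after numbering the bidders within that block. For $d\ge2$, take $f=f_\ell$ and $g=0$. For $d=1$, take $f=g_\emptyset$ and $g=g_\alpha$, whose difference is $a(\cdot)$. Since $\ln(d+1)\le2b$ and $s\le1+k/b$, we have $\sqrt{pqs}\le\frac12+\sqrt2\,\Lambda_2$.

If $p\ge1/2$, summing (4) over the blocks gives $p\,a(S)\le91R(1+\sqrt{pqs})$, and (5) follows.

Now let $p<1/2$. The following three ranges cover all winners.

*Ranks $j\le h$.* For $d\ge2$, use Lemma 4.5. For $d=1$, summing (3) and using $ph\le1$ gives the bound $46R(3+\ln h)$. In both cases,
$$p\sum_{j\le h}a_j\le138R(1+\Lambda_1).$$

*Ranks $h<j\le s$.* Here $1/j<p\le2pq$, so $1/j\le\sqrt{2pq/j}$. Applying (3) to $G_1$ gives
$$p\sum_{h<j\le s}a_j\le46(1+\sqrt2)R\sum_{j\le s}\sqrt{pq/j}\le223R\sqrt{pqs}.$$

*Ranks $j>s$.* Every value in $G_{\ell+1}$ is at most $a_{\ell s}$, the $s$th value in $G_\ell$. Applying (3) to $G_\ell$ gives $p\,a(G_{\ell+1})\le ps\,a_{\ell s}\le46r_\ell(1+\sqrt{pqs})$. Hence
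$$p\sum_{j>s}a_j\le46R(1+\sqrt{pqs}).$$

Adding the three bounds gives $p\,a(S)\le R(319+138\Lambda_1+381\Lambda_2)$, which proves (5). $\square$

### 4.4 Applications

Theorem 4.1 covers the constrained settings of [3] without any submodularity assumption.

**Corollary 4.6.** *The following hold for arbitrary combinatorial valuations.*

1. *If at most $n_0$ bidders may win, $d$ boosts earn an $\Omega(p/\Lambda(n_0,d,p))$ fraction of the constrained welfare.*
2. *Let $\Phi$ be a family of partitions of the items into at most $m_0$ bundles. Suppose an allocation may be boosted only if, for some partition in $\Phi$, it splits no bundle between bidders. Then $d$ boosts earn an $\Omega(p/\Lambda(m_0,d,p))$ fraction of the best welfare of such an allocation.*
3. *Suppose only allocations in a prescribed set $\Gamma\ni\emptyset$ may be boosted, and each has at most $k$ winners. Then one boost earns $\Omega(p/\Lambda(k,1,p))\max_{\alpha\in\Gamma}W_S(\alpha)$.*

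*Proof.* Apply Theorem 4.1 to the best permitted allocation. In the first two cases its restrictions are also permitted. In the third, use $d=1$. $\square$

Bidder weights remove the loss caused by unequal values.

**Theorem 4.7.** *For $d\ge2$, the optimal fraction of $W(S)$ guaranteed by $d$-sparse affine maximizers in markets with at most $k$ winners is $\Theta(p/(1+\Lambda_2))$.*

*Proof.* Theorem 3.1 gives the upper bound. For the lower bound, run the block auction for an efficient $\alpha$, with weights $w_i=1/a_i$ for its winners. Let $t_\ell=z_\ell+\frac12$, where $z_\ell$ is a mode of $\mathrm{Bin}(|G_\ell|-1,p)$. By (1), an attending bidder $i\in G_\ell$ pays $a_i/2$ when exactly $z_\ell$ other members of her block attend.

This binomial has variance $\sigma^2\le pqk/b\le2\Lambda_2^2$. By Chebyshev's inequality, a set of at most $4\sigma+1$ integers carries at least $3/4$ of its mass. Its mode therefore has probability $\Omega(1/(1+\Lambda_2))$. Sum over $i$. $\square$

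A boost $t$ on $\emptyset$ is a *reserve* on total welfare, and it makes no use of bidder identities. Only members of $\mathrm{win}(T)$ can have $W(T-i)<W(T)$. So for $0\le t<W(T)$, equation (1) gives
$$\mathrm{Rev}_t(T)=W(T)-\sum_{i\in T}\min\{W(T)-W(T-i),\,W(T)-t\}\ge W(T)-K(W(T)-t).\tag{6}$$

**Theorem 4.8.** *If $W$ is submodular, some reserve earns $\Omega(p/\Lambda(K,1,p))\,W(S)$. This is optimal up to a constant factor.*

*Proof.* Optimality follows from Theorem 1.1(b). For the guarantee, normalize $W(S)=1$, and let $r$ be the supremum of expected revenue over reserves. Lemma 4.2 gives $C_W\le r$. Let $[A,B]$ be the window of $W$.

When $W(T)\in[A,B]$ and $0<u<A/K$, the reserve $W(T)-u$ earns at least $A-Ku$ on $T$, by (6). Integrating expected revenue over reserves in $[A-A/K,B]$ gives
$$\frac78\cdot\frac{A^2}{2K}\le r\Big(64qr+\frac AK\Big).$$
Thus $B\le A+64qr=O(r(1+\sqrt{qK}))$. If $B\ge1/4$, we are done.

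Suppose $B<1/4$. Then $p\le\mathbb E[W(S_0)]\le B+1/16<1/2$. For $T$ with $W(T)\in[A,B]$, submodularity gives
$$\sum_{i\in\mathrm{win}(S)}\big(W(T+i)-W(T)\big)\ge1-B\ge\tfrac34.$$
For $\tau>0$, define
$$N(\tau)=\sum_{i\in\mathrm{win}(S)}\Pr\big(W(S_0)\in[A,B],\ W(S_0+i)-W(S_0)\ge\tau\big).$$
Then $N\le K$ and $\int_0^1N\ge\frac78\cdot\frac34$. The $i$th event in this sum forces $i\notin S_0$. Integrating (2) over $[A,B+\tau]$ therefore gives $pN(\tau)\tau^2/2\le r(64qr+\tau)$. It follows that
$$\begin{aligned}\frac{21}{32}&\le\int_0^\infty\min\Big\{K,\frac{128qr^2}{p\tau^2}\Big\}d\tau+\int_0^1\min\Big\{K,\frac{2r}{p\tau}\Big\}d\tau\\&\le2r\sqrt{\frac{128qK}p}+\frac14+\frac{2r}p\ln(4K),\end{aligned}$$
where the second integral was split at $1/(4K)$. Hence $p=O(r(1+\ln K+\sqrt{pqK}))$. Finally, $\ln K\le\ln\min\{K,1/p\}+\sqrt{pK}$ and $q\ge1/2$. $\square$

### 4.5 Correlated participation

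Now let $S_0$ have an arbitrary distribution with $\mathbb E[W(S_0)]=\mu W(S)$, where $\mu\in(0,1]$.

**Theorem 4.9.** *For arbitrary combinatorial valuations, some reserve earns at least*
$$\frac{\mu\,W(S)}{16\,(1+K\ln(1/\mu))}.$$
*For all $K$, $\mu$, and $d$, there are an additive market and a distribution for which no $d$-sparse $\lambda$-auction earns more than $4\mu W(S)/(1+K\ln(1/\mu))$.*

*Proof.* Normalize $W(S)=1$, and let $\pi=\Pr(W(S_0)<\mu^2)$. If $\mu<1$, the inequality $\mu\le\pi\mu^2+1-\pi$ gives $\pi\le1/(1+\mu)$. If $\mu=1$, then $\pi=0$. Either way, submarkets of welfare below $\mu^2$ contribute at most $\mu/2$ to the mean.

Let $\rho=1-1/(2K)$. At most $1+4K\ln(1/\mu)$ intervals $(\rho^{j+1},\rho^j]$ meet $[\mu^2,1]$. By (6), the reserve $\rho^{j+1}$ collects at least half of any welfare lying in the $j$th interval. Choosing the interval that contributes most to the mean proves the first claim.

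For the second, let $J=1+\lfloor K\ln(1/\mu)\rfloor$ and $u_j=e^{-j/K}$ for $0\le j<J$. There are $K$ items, and $M$ disjoint groups of $K$ bidders at each level $j$. The $i$th bidder of a level-$j$ group values only item $i$, at $u_j/K$. With probability $\mu/(Ju_j)$, the submarket is a uniformly random level-$j$ group. These probabilities sum to at most $1$ because $u_j\ge\mu$. With the remaining probability, nobody attends. Thus $W(S)=1$ and $\mathbb E[W(S_0)]=\mu$.

Fix a $d$-sparse $\lambda$-auction with largest boost $t$. Its boosted allocations serve at most $dK$ bidders. Except with probability $dK/M$, the attending group contains none of them. In that case $F(T)=\max\{W(T),t\}$ for every subset $T$ of the group. A level-$j$ group then pays nothing if $u_j<t$. Otherwise it pays at most
$$u_j\max\{1-K(1-t/u_j),0\}\le u_j(t/u_j)^K,$$
by Bernoulli's inequality. Summing a geometric series bounds expected revenue by $\mu/(J(1-1/e))+dK/M$. This is at most $2\mu/J$ for large $M$, and $J\ge(1+K\ln(1/\mu))/2$. $\square$

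## 5 Learning the auction from samples

We return to independent participation. The thresholds in Section 4 can be optimized one at a time, so no $d$-dimensional search is needed. We count arithmetic operations and calls to a winner-determination oracle that returns an efficient allocation and its winners' values. The following theorem proves Theorem 1.1(c).

**Theorem 5.1.** *In time polynomial in $n$, $m$, $1/p$, and $\log(1/\delta)$, one can compute a $d$-sparse $\lambda$-auction that, with probability at least $1-\delta$, has expected revenue at least $pW(S)/(1600\Lambda)$. For $d\ge2$, one oracle call suffices.*

*Proof.* Compute an efficient $\alpha$ and normalize $W(S)=1$. Let $\rho=p/(400\Lambda)$, so that $R\ge\rho$ by (5), and let $\varepsilon=\rho/(20k)$. The relevant functions $f$ are $g_\emptyset$ and $g_\alpha$ if $d=1$, and the $f_\ell$ if $d\ge2$. There are at most $k+1$ of them, and they take values in $[0,1]$.

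Take a uniform grid on $[0,1]$ with $\lceil n/\varepsilon\rceil$ steps. If $x<t<y$, rounding $t$ down to the grid lowers $\chi(x,y;t)$ by at most $\varepsilon/n$. If $y<t<x$, the same holds for rounding up. So the grid neighbors $t^-$ and $t^+$ of $t$ satisfy $C_f(t^-)+C_f(t^+)\ge C_f(t)-\varepsilon$. Some grid point therefore has crossing revenue at least $(\sup C_f-\varepsilon)/2$.

The random sum in the first expression of (2) lies in $[0,1]$, since it is bounded by the revenue of an auction. By Hoeffding's inequality and a union bound, $O(\varepsilon^{-2}\log(n/(\varepsilon\delta)))$ sampled submarkets estimate every $C_f$ at every grid point to within $\varepsilon$, with probability at least $1-\delta$.

For each $f$, pick the grid point with the largest estimate. For $d=1$, score each of the two resulting auctions by its estimate. For $d\ge2$, score the block auction by the sum of its estimates and the tier auction by $Q$. Output the auction with the higher score.

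That score is at least $R/2-3k\varepsilon/2$, and it exceeds the auction's expected revenue by at most $k\varepsilon$. Expected revenue is therefore at least $\rho/2-5k\varepsilon/2\ge\rho/4$.

For $d=1$, each sample takes at most $n+1$ oracle calls. For $d\ge2$, only the numbers $a_i$ are needed. The block auction is described by its at most $k$ blocks and their thresholds, so its boosts need not be listed. $\square$

The algorithm of [3] finds a near-best auction in a prescribed class. Ours solves a different task: it chooses which allocations to boost, and it attains the optimal worst-case guarantee up to a constant factor.

## 6 Conclusions and future research

We determined, up to an absolute constant, how much revenue $d$ boosts preserve in a shrinking market. There are two sources of loss. The loss from unequal values falls like $1/d$ and disappears once bidder weights are allowed. The loss from uncertainty about which winners attend falls only like $1/\sqrt{\ln d}$.

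Several questions remain. We have not optimized the constants, and the sharp ones are unknown. We do not know whether the best $d$-sparse auction for a given market can be approximated in time polynomial in $d$. It would also be useful to find the corresponding tradeoffs for the stronger benchmark $\mathbb E[W(S_0)]$ under independent participation, and for bidders with externalities.
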